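# Minimax lower confidence bounds for the number of crossover points of two distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OVL-$q$ statistic estimates the overlap coefficient consistently only when the two densities cross at most $q$ times. We determine how well this hypothesis can be tested from two samples on the real line, assuming only that the distribution functions are continuous. We construct a randomized rank statistic that is a finite-sample lower confidence bound for the number of crossover points. Simultaneously for all $q,k\ge1$, it rejects $q$ crossover points when there are $q+k$ of sufficient size. The size required is minimax at every sample size, up to a factor depending only on the confidence level. The constants are large, and no practical implementation is claimed.

## 1 Introduction

Komaba, Johno and Nakamoto [10] estimate the overlap coefficient (OVL) $\rho=\int\min\{f_0,f_1\}$ by the smallest empirical overlap over all partitions of the line by $q$ points. Their consistency theorem [10, Theorem 2.6] takes $q$ to be the number $N$ of crossover points of the two densities. Under its assumptions, every smaller $q$ gives a wrong limit.

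The number $N$ is unknown. It has no useful upper confidence bound, since a tiny perturbation can create infinitely many crossover points. Lower confidence bounds follow from confidence bands, as in Donoho [6], and multiscale methods such as [7] count features that are individually significant. The case $N=0$ is the ordinary two-sample problem, whose minimax rate was found by Diakonikolas, Kane and Nikishkin [5]. To our knowledge, the rate for testing $N\le q$ with $q\ge1$ has not been determined.

The closest earlier results concern other models. Juditsky and Nemirovski [9] and Blanchard, Carpentier and Gutzeit [3] test positivity of a Gaussian signal, with logarithmic gaps between their bounds. Carpentier and Verzelen [4] test the sparsity of a Gaussian vector. Blais, Ferreira Pinto and Harms [2] give a lower bound for testing unions of intervals from noiseless labels.

Our aim is to find the minimax rate for every $q\ge1$, including all logarithmic factors, and to attain it with one confidence bound. For example, suppose that single-crossing pairs must be separated from pairs in which $k\ge2$ additional cut points lower the overlap by a small amount $\delta$. We show that the necessary and sufficient sample size has order
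$$\frac{k\log^2(1/\delta)}{\delta\log k}+\frac{k}{\delta^2\log^3k}.$$

Several of our tools are borrowed:

- Trading variance for bias, and the dual construction of two priors, come from functional estimation [8, 12, 17, 18].
- Sampling with signed weights is used as in [16].
- We count oscillations with the truncated variation [13] and a discrete form of the reflection formula of [11].
- Our selection rule rests on the Chebyshev approximation of the OR function [15]. We apply it recursively, as is done for quantum search in [1].

Section 2 states the results, Section 3 constructs the confidence bound, and Section 4 concludes. Theorems 2.5 and 2.6 are proved in Sections 5 and 6.

**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $|I|$ for the length of an interval, $x_+=\max\{x,0\}$, and $\operatorname{Poi}(\lambda)$ for the Poisson law. The Chebyshev polynomial $\mathcal T_d$ is bounded by $1$ on $[-1,1]$. The polynomial $\mathcal T_d(1+x)$ has nonnegative coefficients, and
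$$\tfrac12e^{d\sqrt x}\le\mathcal T_d(1+x)\le e^{d\sqrt{2x}}\qquad(0\le x\le1).\tag{1}$$

## 2 Analytical framework

### 2.1 Crossover points and their sizes

**Definition 2.1.** Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from laws $P_0$ and $P_1$ with continuous distribution functions $F_0$ and $F_1$. By symmetry we assume $m\ge n$. Let $N\in\{0,1,\dots,\infty\}$ be the least number of points dividing $\mathbb R$ into intervals on each of which $F_0-F_1$ is monotone. Put
$$\rho_q=\inf\sum_{i=0}^q\min\{P_0(I_i),P_1(I_i)\},$$
where the infimum is over partitions of $\mathbb R$ into $q+1$ possibly empty intervals.

The OVL-$q$ statistic of [10] is the empirical version of $\rho_q$. Under the assumptions of [10, Theorem 2.6], $N$ is the number of crossover points and $\rho_N=\rho$.

**Definition 2.2.** An *alternation of size* $a>0$ of a real function is a sequence of nonoverlapping closed intervals, ordered from left to right, over which the increments alternate in sign and have absolute value at least $a$. The intervals are called its *legs*. Let $\ell_K$ be the supremum of the sizes of alternations of $F_0-F_1$ with $K+1$ legs, or $0$ if there are none.

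Note that $\ell_K$ is nonincreasing in $K$, that $\ell_K\le2/(K+1)$, and that $\ell_K>0$ implies $N\ge K$.

**Proposition 2.3.** For $j\ge1$, we have $\rho_j-\rho_{j+1}\le\ell_{j+1}\le\rho_j-\rho_{j+2}$.

*Proof.* The number $1-\rho_j$ is the maximum of $P_0(A)-P_1(A)$ over sets $A$ whose indicator changes value at most $j$ times.

Suppose that $\rho_{j+1}<\rho_j$. An optimal set for $j+1$ divides $\mathbb R$ into $j+2$ intervals, alternately inside and outside the set. Reversing the indicator on any one of them leaves at most $j$ changes, and so loses at least $\rho_j-\rho_{j+1}$. This proves the first inequality.

Next take an optimal set $A$ for $j$ and an alternation with $j+2$ legs. Then $A$ misses the interior of some rising leg or contains the interior of some falling leg, since otherwise its indicator would change at least $j+1$ times. Reversing the indicator on that leg adds at most two changes. This proves the second inequality. ∎

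### 2.2 The minimax rate

**Definition 2.4.** For integers $n,q,k\ge1$, put $y=\sqrt{n\log(2k)/k}$ and
$$\epsilon_n(q,k)=\frac{\log^2(2+y)}{n\log(2k)}+\frac1{\sqrt{nk\log(2k)}\;\log(2+k/q)}.$$

**Theorem 2.5.** For each $\alpha\in(0,1/3]$ there is a constant $C_\alpha$ with the following property. For all $m\ge n\ge1$, there is a randomized rank statistic $\widehat N$ such that, for all continuous $F_0$ and $F_1$:

(a) $P(\widehat N\le N)\ge1-\alpha$;

(b) $P(\widehat N>q)\ge1-\alpha$ for all $q,k\ge1$ satisfying $\ell_{q+k}\ge C_\alpha\,\epsilon_n(q,k)$.

See Section 5 for the proof.

**Theorem 2.6.** There is an absolute constant $c>0$ with the following property. For all $m\ge n\ge1$ and $q,k\ge1$, every test of $N\le q$ with level $1/3$ has power at most $1/2$ at some pair satisfying
$$\ell_{q+k}\ge c\min\Bigl\{\epsilon_n(q,k),\frac1{q+k}\Bigr\}.$$
This holds even if $F_0$ is known and both laws have continuous densities.

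See Section 6 for the proof. The minimum is needed only because $\ell_{q+k}$ never exceeds $2/(q+k)$.

**Corollary 2.7.** (a) There is a constant $C_\alpha'$ such that $P(\widehat N>q)\ge1-\alpha$ whenever $q,k\ge1$ and $\rho_q-\rho_{q+k}\ge C'_\alpha\,k\,\epsilon_n(q,k)$.

(b) If $q\ge1$ and $k\ge2$, every test of $N\le q$ with level $1/3$ has power at most $1/2$ at some pair satisfying $\rho_q-\rho_{q+k}\ge ck\min\{\epsilon_n(q,k),1/(q+k)\}$.

*Proof.* By Proposition 2.3,
$$\lfloor k/2\rfloor\,\ell_{q+k}\le\rho_q-\rho_{q+k}\le\sum_{i=1}^k\ell_{q+i}.$$
The left inequality gives (b). For $i\le k$, we have $\epsilon_n(q,i)\le C\sqrt{k/i}\,\log^3(2k/i)\,\epsilon_n(q,k)$. Hence $\sum_{i\le k}\epsilon_n(q,i)\le Ck\,\epsilon_n(q,k)$. Under the hypothesis of (a), Theorem 2.5(b) therefore applies to some $i\le k$. ∎

**Remark 2.8.** Fix $\alpha$, and let $q\ge1$, $k\ge2$ and $0<\delta\le ck/(q+k)$. By Corollary 2.7, the sample size needed to test $N\le q$ against $\rho_q-\rho_{q+k}\ge\delta$ has order
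$$\frac k{\log k}\left(\frac{\log^2(1/\delta)}{\delta}+\frac1{\delta^2\log^2(2+k/q)}\right).$$
For $q=0$, the order is $k^{4/5}\delta^{-6/5}+k^{1/2}\delta^{-2}$ [5]. Allowing one crossover point under the null hypothesis thus makes the problem polynomially harder.

**Remark 2.9.** Let $m=n$ be large, and let $k$ be a small multiple of $n\log n$, the multiple depending on $\alpha$. If $\ell_{2k}\ge1/(2k)$, Theorem 2.5 gives $\widehat N>k$ with probability at least $1-\alpha$. Yet the labels in the ordered pooled sample change at most $2n-1$ times.

## 3 Algorithms for the confidence bound

### 3.1 Basic principles

Draw independent $M_0,M_1\sim\operatorname{Poi}(n/2)$. Keep $X_1,\dots,X_{M_0}$ with mark $+1$ and $Y_1,\dots,Y_{M_1}$ with mark $-1$. The event $\max\{M_0,M_1\}>n$ has probability at most $2e^{-cn}$. Until the end of Section 5 we ignore it, by imagining infinite samples.

Apply the map $x\mapsto n(F_0(x)+F_1(x))/2$. The data become a Poisson process of rate $1$ on $(0,n]$, and $n(F_0-F_1)/2$ becomes a $1$-Lipschitz function $F$. The points marked $\pm1$ have intensity $(1\pm F')/2$. We write $\Delta(I)$ for the increment of $F$ over an interval $I$.

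The map is unknown, but our procedures use only the marks and the order of the points. By thinning, data of rate $t$ can be split into independent portions whose rates sum to at most $t$.

**Definition 3.1.** A *weighted procedure* uses data and auxiliary randomness to return an output $z$ and a real weight $\omega$. It has *cost* at most $\Lambda$ if $|\omega|\le e^\Lambda$ always. It *simulates* a random element $Z$ if $E[\omega\,\phi(z)]=E\phi(Z)$ for all bounded measurable $\phi$.

An ordinary statistic has cost $0$. Suppose that a second procedure is chosen according to the output of a first, and uses independent data and randomness. Then the product of the weights simulates the pair, and the costs add.

**Lemma 3.2.** Let $0<\eta\le\sigma$. From data of rate $t$ in an interval $I$, one can simulate at cost $C(1+\sigma/(t\eta^2))$ a variable $\Xi$ whose law does not depend on $t$. With $\theta=E\operatorname{sgn}\Xi$, it satisfies:

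(a) $E|\Xi-\Delta(I)|\le C\eta\sqrt{1+|I|/\sigma}$;

(b) $\theta$ has the sign of $\Delta(I)$, and $|\theta|\le C|\Delta(I)|/\eta$;

(c) $|\theta|\ge c\min\{1,|\Delta(I)|/\eta\}$ if $|I|\le\sigma$.

*Proof.* We use the Poisson mixture representation of the noncentral chi-square law:
$$M\sim\operatorname{Poi}(\lambda)\quad\Longrightarrow\quad\sqrt{\chi^2_{2M+1}}\overset d=|\sqrt{2\lambda}+\zeta|,\qquad\zeta\sim\mathcal N(0,1).\tag{2}$$
Add independent $\operatorname{Poi}(t\sigma)$ variables to the numbers of positive and negative marks in $I$. The resulting counts have means $t\lambda_\pm$, where $\lambda_\pm=\sigma+(|I|\pm\Delta(I))/2$. Apply (2) to them to obtain $G_\pm$, and put
$$W_{1}=\frac{G_+-G_-}{\sqrt2},\quad W_2=\frac{G_++G_-}{\sqrt2},\quad v_{1}=\sqrt{t\lambda_+}-\sqrt{t\lambda_-},\quad v_2=\sqrt{t\lambda_+}+\sqrt{t\lambda_-}.$$
Up to exchanging the coordinates and negating both, $(W_1,W_2)$ is a pair of independent $\mathcal N(v_i,1)$ variables.

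Fix an even Schwartz probability density $\varphi$, with $\varphi(0)>0$, whose Fourier transform is supported in $[-1,1]$. Put $A^2=\sigma/(t\eta^2)$, and let $\varphi_A$ have Fourier transform $\widehat\varphi(x/A)e^{x^2/2}$. The $L^1$ norm of a function is at most a constant times the $H^1$ norm of its transform. After rescaling, this gives $\|\varphi_A\|_1\le Ce^{A^2}$.

Draw $y_1,y_2$ independently from $|\varphi_A|/\|\varphi_A\|_1$. Return $(W_1+y_1)(W_2+y_2)/t$ with weight $\|\varphi_A\|_1^2\operatorname{sgn}(\varphi_A(y_1)\varphi_A(y_2))$. Since $\varphi_A$ is even, the exchange and negation above have no effect. We therefore simulate
$$\Xi=(v_1+\xi_1/A)(v_2+\xi_2/A)/t,$$
where $\xi_1,\xi_2$ are independent with density $\varphi$.

We have $v_1v_2=t\Delta(I)$, $|v_1|\le v_2$ and $2\sqrt{t\sigma}\le v_2\le2\sqrt{t(\sigma+|I|)}$. Also $1/(tA^2)\le\eta$, so (a) follows.

Finally, $\theta=\psi(Av_1)\psi(Av_2)$, where $\psi(x)=\int_{-x}^x\varphi$ is odd and is comparable to $\min\{x,1\}$ for $x\ge0$. Since $Av_2\ge2$ and $Av_1=(\Delta(I)/\eta)\sqrt{t\sigma}/v_2$, we obtain (b) and (c). ∎

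**Corollary 3.3.** Let $\sigma,\eta>0$ and $0<\delta\le1/2$. At cost $C\log^2(1/\delta)\,\sigma/(t\eta^2)$, one can simulate a variable that is within $\eta$ of $\Delta(I)$ with probability at least $1-\delta$ whenever $|I|\le\sigma$. The same holds for $|I|$ in place of $\Delta(I)$.

*Proof.* If $\eta\ge\sigma$, return $0$. Otherwise take the median of $l=\lceil8\log(1/\delta)\rceil$ independent estimates, each using rate $t/l$ and failing with probability at most $1/4$. If $l\sigma/(t\eta^2)\le1/4$, the rescaled sum of the marks is such an estimate, at cost $0$. If not, use Lemma 3.2 with a small multiple of $\eta$. For $|I|$, replace every mark by $+1$. ∎

The next lemma lets us bisect intervals that usually contain no observation.

**Lemma 3.4.** Let $\sigma>0$ and $\kappa,\delta\in(0,1/2]$. From data of rate $t$ in $I$, one can simulate a point of the closure of $I$ at cost $C(\kappa^{-1}\log(1/\delta))^C/(t\sigma)$. If $|I|\le\sigma$, then with probability at least $1-\delta$ this point divides $I$ into two parts of length at most $(1+\kappa)\sigma/2$.

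*Proof.* We first simulate, at cost $C/(t\sigma)$, a candidate whose law dominates $dx/(2\sigma)$ on $I$ when $|I|\le\sigma$. Let $Z$ be a uniformly chosen data point in $I$, or the left endpoint if there is none. If $t\sigma\ge1$, then $Z$ itself is suitable.

If $t\sigma<1$, obtain $Z$ from half of the data, and put $\lambda=t|I|/2$ and $A^2=2/(t\sigma)$. Apply (2) to the count in the other half to obtain $G$, and put
$$v=A^2\int_{-1}^1(1-|x|)e^{A^2x^2}\cos(\sqrt2AxG)\,dx.$$
Then $|v|\le A^2e^{A^2}$ and $Ev=\sin^2(A\sqrt\lambda)/\lambda$.

According to a fair coin, return $Z$ with weight $2v$ or the left endpoint with weight $2(1-v)$. This simulates a point that is uniform on $I$ with probability
$$\frac{1-e^{-\lambda}}\lambda\,\sin^2(A\sqrt\lambda),$$
and is the left endpoint otherwise. The displayed number always lies in $[0,1]$. If $|I|\le\sigma$, it is at least $\frac34(\sin1)^2|I|/\sigma\ge|I|/(2\sigma)$.

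Now generate $B=\lceil8\kappa^{-1}\log(2/\delta)\rceil$ candidates. For each, measure the lengths of both parts by Corollary 3.3, with accuracy $\kappa\sigma/8$ and error probability $\delta/(4B)$. Each of these $3B$ tasks uses rate $t/(3B)$. Choose the candidate whose larger measured part is smallest.

If $|I|\le\sigma/2$, every point succeeds. Otherwise, with probability at least $1-\delta/2$, some candidate is within $\kappa\sigma/8$ of the midpoint. If the measurements are also accurate, both chosen parts have length at most $\sigma/2+3\kappa\sigma/8$. ∎

### 3.2 Counting alternations from few queries

Let $u_a(\cdot)$ denote the largest number of rising legs in an alternation of size $a$. A *word* $w$ is a finite sequence of real letters, which we identify with its path of partial sums $s_0=0,s_1,\dots,s_l$. We write $\bar w$ for the reversed word. For $\beta>0$, define
$$U_\beta(w)=\max\sum_{i=1}^d(s_{b_i}-s_{a_i}-\beta),\qquad V(w)=\frac{U_\beta(w)-U_{2\beta}(w)}\beta,$$
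where the maximum is over $d\ge0$ and $0\le a_1\le b_1\le\dots\le a_d\le b_d\le l$. Also define
$$\mu(w)=\max_is_i,\qquad\pi_\beta(w)=\min_i\max\Bigl\{s_i,\ \max_{j\ge i}s_j-\beta\Bigr\},\qquad e_\beta(w)=s_l-\pi_\beta(w).$$

**Lemma 3.5.** (a) $u_{2\beta}(w)\le V(w)\le u_\beta(w)$.

(b) $|V(w)-V(-w)|\le3$.

(c) $0\le e_\beta\le\beta$, and $U_\beta(ww')=U_\beta(w)+U_\beta(w')+(e_\beta(w)+e_\beta(\bar w')-\beta)_+$.

*Proof.* (a) In an optimal family for $U_\beta$, each interval rises by at least $\beta$ and each gap between intervals falls by at least $\beta$. Otherwise we could delete an interval or merge two. The family thus has $d\le u_\beta$ intervals, and $U_{2\beta}\ge U_\beta-d\beta$.

Conversely, take an optimal family for $U_{2\beta}$ with the largest number $d$ of intervals. Suppose that $d<u_{2\beta}$. Then, in an alternation attaining $u_{2\beta}$, some rising leg has no letter in the family, or some falling leg lies within one interval. Adding the rising leg, or removing the falling leg, gives an optimal family with $d+1$ intervals. Hence $d\ge u_{2\beta}$, and $U_\beta\ge U_{2\beta}+d\beta$.

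(b) The complement of $d$ intervals consists of at most $d+1$ intervals. Hence $|U_\beta(w)-U_\beta(-w)-s_l|\le\beta$. Apply this with $\beta$ and $2\beta$.

(c) Let $U_i$ be the value of $U_\beta$ on the first $i$ letters, and put $O_i=\max_{j\le i}(U_j+s_i-s_j)$. If $x$ is the $i$th letter, then
$$U_i=\max\{U_{i-1},\,O_{i-1}+x-\beta\},\qquad O_i=\max\{O_{i-1}+x,\,U_i\}.$$
Thus $O_i-U_i$ is the projection of $O_{i-1}-U_{i-1}+x$ onto $[0,\beta]$. By induction, $O_l-U_l=e_\beta(w)$. The formula follows by distinguishing whether an interval crosses the junction of $w$ and $w'$. ∎

Consider a complete binary tree with a word $w_I$ at each leaf and a number $x_I$ at each inner node. For a leaf, let $x_I$ be the sum of its letters. For an inner node with children $I_0,I_1$, define
$$w_I=w_{I_0}\,w_{I_1}\,(x_I-x_{I_0}-x_{I_1}),\qquad H_I=V(w_I)-V(w_{I_0})-V(w_{I_1}).\tag{3}$$
We call the last letter the *correction* of $I$. It makes the letters of $w_I$ sum to $x_I$.

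**Lemma 3.6.** Regard the numbers $x_I$ as fixed inputs and the leaf words as known. For an inner node $I$ of height $h$, one can simulate a variable in $[-4,4]$ that equals $H_I$ with probability at least $3/4$. The cost is at most $C2^{0.55h}$. For each $i$, the procedure reads at most $C2^{0.55i}$ inputs at depth $i$ below $I$.

*Proof.* We begin with a selection rule. Let $B$ be large and put $d=\lfloor B^{0.51}\rfloor$. Let $\chi(x)$ be the multiple of $\mathcal T_d(1+(1-x)/B)^2$ whose values at $0,\dots,B-1$ sum to $1$. By (1), $\chi(0)\ge15/16$. Write $\chi(x)=\sum_{l\le2d}\chi_l\binom xl$.

Let $Z_1,\dots,Z_B$ be independently simulated numbers. Let $r_i$ be the number of them exceeding $Z_i$, with ties broken by index. For every $\phi$,
$$\sum_i\chi(r_i)\phi(Z_i)=\sum_{1\le\#A\le2d+1}\chi_{\#A-1}\,\phi\Bigl(\min_{i\in A}Z_i\Bigr),$$
where $A$ ranges over subsets of $\{1,\dots,B\}$. The left side is the expectation of $\phi$ at a variable that equals $\max_iZ_i$ with probability at least $15/16$. By the right side, we can simulate this variable by choosing $A$ at random and running only the procedures indexed by $A$. At most $B^{0.52}$ procedures are run, and the extra cost depends only on $B$. Minima are treated in the same way.

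Say that a procedure has *size* $Q$ if it satisfies the bounds of the lemma with $Q$ in place of $C$. We show by induction on $h$ that $\mu(w_I)$ can be obtained with probability $3/4$ and bounded size.

Fix a large integer $D$. If $h\le D$, read all inputs. Otherwise read those at depths at most $D$. The word $w_I$ is a concatenation of $B=2^{D+1}-1$ pieces $w^i$, each either a known letter or the word of a node at depth $D$. The sums $o_i$ of the letters preceding the pieces are known, and
$$\mu(w_I)=\max_i\{o_i+\mu(w^i)\}.$$
A median of $CD$ recursive runs gives each $\mu(w^i)$ with error probability at most $1/(16B)$. Apply the selection rule to these medians. If the recursive size is $Q$, the new size is at most
$$C_D+CD\,B^{0.52}\,2^{-0.55D}Q\le C_D+Q/2$$
for large $D$. The size therefore stays bounded.

The same induction applies to $\pi_\beta$, because
$$\pi_\beta(w_I)=\min_i\max\Bigl\{o_i+\pi_\beta(w^i),\ \max_{j>i}\bigl(o_j+\mu(w^j)\bigr)-\beta\Bigr\}.$$
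Here we first obtain all the $\mu(w^j)$ with total error probability $1/16$. This only increases $C_D$.

Both arguments also apply to reversed words and to $w_{I_0}w_{I_1}$. By two applications of Lemma 3.5(c), $H_I$ lies in $[-4,4]$ and is determined by the correction of $I$ and six values of $e_\beta$ or $e_{2\beta}$ on such words. A bounded number of repetitions completes the proof. ∎

### 3.3 Construction of $\widehat N$

Fix a large absolute integer $a$, put $p=10a+2$, and then fix a small absolute constant $\gamma>0$. Let $R_0$ be large, depending on $\alpha$. For a power of two $R$ and an integer $L$, put
$$T=\sqrt{\gamma\log R},\qquad b=\frac nR,\qquad z=T\sqrt b,\qquad\eta=\frac{\log^2(2z)+z/L}{T^2}.$$
Call $(R,L)$ *admissible* if $R\ge R_0$, $z\ge1$ and $1\le L\le T^2$. There are finitely many admissible pairs. Each satisfies
$$c/T^2\le\eta\le2b,\qquad cT^2\le b/\eta^2\le T^2L^2.\tag{4}$$

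We distinguish three cases.

- **Case A:** $\eta\ge T^{3/2}$. Let $J$ be the least integer with $2^J\ge b\sqrt T/\eta^2$, and put $j_0=J$.
- **Cases B and C:** $\eta<T^{3/2}$. Let $J$ be the least integer with $2^J\ge8b/\eta$, and put $j_0=-\lfloor\frac14\log_2R\rfloor$. Case B is $J>L$, with $\delta=2^{-J}/10$. Case C is $J\le L$, with $\delta=1/10$.

Put $j_*=\min\{L,J\}$. In all cases, (4) gives
$$2\le J\le C\log(2z),\qquad2^J\le CT^{7/2}L^2.\tag{5}$$

Split the data into six parts of rate $1/6$. We build nested partitions of $(0,n]$, in which level $j$ has $R2^j$ half-open, possibly empty *cells*.

**Step 1.** Use points of the first part, at equally spaced ranks, as the cell boundaries of level $j_0$. Merge cells in pairs to obtain the coarser levels.

**Step 2.** In Cases B and C, for $j=j_0,\dots,J-1$, bisect every cell of level $j$ by Lemma 3.4. With $h=J-j$, use $\kappa=1/(4h^2)$, error probability $\delta2^{-h}$, and a separate portion of the second part of rate $1/(12h^2)$. The length bounds are $\sigma_{j_0}=2b2^{-j_0}$ and $\sigma_{j+1}=(1+\kappa)\sigma_j/2$. Thus $\sigma_j\le4b2^{-j}$.

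**Step 3.** The cells of level $J$ are the leaves. In Case A, the word of a leaf is the sequence of marks of the third part in that leaf, each multiplied by $6$. In the other cases the word is empty.

**Step 4.** For each cell $I$ of level $j$ with $j_*\le j<J$, simulate an estimate $x_I$ of $\Delta(I)$ by Corollary 3.3. Use length bound $4b2^{-j}$, accuracy $\eta/j^2$, error probability $4^{-j}$, and a separate portion of the fourth part of rate $1/(12j^2)$. Define $w_I$ by (3), and take $\beta=12\eta$.

**Step 5.** Call the cells of level $-pL$ *blocks*. In each block, apply Lemma 3.2 to the fifth part with $\sigma=b2^{pL}$ and accuracy $\sqrt\sigma/T$. Let $s=\operatorname{sgn}\Xi$. Every interval $I$ inside the block inherits this sign, written $s_I$.

**Step 6.** Put $h_0=0$ and $h_i=\min\{2^{i-1},j_*\}$, stopping when $h_i=j_*$. For $i\ge1$, a *window of class* $i$ is a run of consecutive cells of level $h_i$ inside one cell of level $h_{i-1}$. Each cell of level $0$ contains at most $4^{h_i}$ of them. For such a window $W$, put $h(W)=h_i$, and let $\theta_W$ be the number $\theta$ of Lemma 3.2 with parameters
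$$\sigma_i'=\max\{4b2^{-h_{i-1}},\,L^2/T^2\},\qquad\eta_i=L\sqrt{\sigma'_i}/T\le\sigma_i'.$$

With $g(x)=\mathcal T_{aL}(1+x)^2$, define
$$S_1=\sum_IV(w_I),\qquad S_2=\sum_W8^{-h(W)}g(-s_W\theta_W)+\sum_IV(-s_Iw_I),$$
where $I$ runs over the cells of level $j_*$. The sum $S_1$ counts alternations. The sum $S_2$ detects small increments whose direction opposes that of their block.

Let $\mathcal G$ be the $\sigma$-field generated by the first and third parts of the data. Let $P^*$ and $E^*$ refer to the law simulated by Steps 2, 4 and 5, given $\mathcal G$. We cannot sample from $P^*$, but we can estimate the two expectations.

**Proposition 3.7.** There are randomized rank statistics $\widehat S_1,\widehat S_2$ such that
$$P\bigl(|\widehat S_i-E^*S_i|>CR\mid\mathcal G\bigr)\le R^{-1/2}\qquad(i=1,2).$$

*Proof.* Call a set of simulated variables *closed* if, with each variable, it contains the bisection points of all strict ancestors of that variable's cell. Different levels and steps use independent data, and the cells of one level are disjoint. The product of the weights of a closed set therefore simulates its marginal law under $P^*$.

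This extends to a procedure that reads variables adaptively, reading ancestors first and using the weight of each variable once. Indeed, the event that it reads exactly a given closed set depends only on that set and on its own randomness. We may sum over all such sets.

By Corollary 3.3 and (4), an input $x_I$ of level $j\ge L$ costs at most
$$Cj^82^{-j}b/\eta^2\le Cj^{10}2^{-j}T^2.$$
By Lemma 3.4, all bisections above one cell cost together at most $C\log^C(1/\delta)/\eta$. By (4), this is at most $CJ^C2^{-J}T^2$ in Case B and $CT^2$ in Case C. In Case A there are no bisections.

Expand each $V(\pm w_I)$ by (3) into inner-node terms and leaf terms. We estimate three kinds of terms, first simulating the block sign, at cost $CT^2$, when it is needed.

*Inner nodes.* These occur only if $L<J$. For a node of level $j$, take the median of $Cj$ runs of Lemma 3.6, so that the error probability is at most $4^{-j}$. The inputs read cost at most
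$$Cj\sum_{i\ge0}2^{0.55i}(j+i)^{10}2^{-j-i}T^2\le CT^2.$$
The bisections above them cost at most $CJ2^{0.55J}\cdot J^C2^{-J}T^2\le CT^2$. By (5), the procedure's own cost is at most
$$CJ2^{0.55(J-L)}\le CT^{1.925}\log T\le CT^2.$$
The total bias over all nodes is at most $8\sum_jR2^j4^{-j}\le CR$.

*Leaves.* The number $V(w_I)$ is observed and is $\mathcal G$-measurable. By Lemma 3.5(b), $V(-s_Iw_I)-V(w_I)$ is a known function of $s_I$ bounded by $3$.

*Windows.* Simulate the endpoints of $W$. From the sixth part, simulate $2aL$ independent copies of $\operatorname{sgn}\Xi$. Since $L\le T^2$, this costs $CL(1+T^2/L)\le CT^2$. In $g(-s_W\theta_W)$, replace each power $\theta_W^l$ by a product of $l$ copies. The result has the required mean and is bounded by $g(1)\le e^{3aL}$.

Let $\widehat S_i$ be the sum of the observed leaf terms and the weighted outputs for all other terms. Each weighted output is bounded by $e^{CT^2}$.

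Group the terms by the cells of level $-\lfloor\frac14\log_2R\rfloor$. For small $\gamma$, each block lies in one group. There are at most $2R^{3/4}$ groups, each with at most $R^{1/4}e^{CT^2}$ terms, and the groups are independent given $\mathcal G$. The conditional variance is therefore at most $2R^{5/4}e^{CT^2}\le R^{3/2}$ for small $\gamma$. Chebyshev's inequality completes the proof. ∎

Finally, put $\tau=\sqrt{\log(16/\alpha)/(2n)}$. Let $\widehat N_0$ be the largest $K$ for which the difference of the two empirical distribution functions has an alternation of size greater than $4\tau$ with $K+1$ legs, or $0$ if there is none. For a large absolute constant $C_1$, define
$$\widehat N=\Bigl\lceil\max\Bigl\{\widehat N_0,\ \max_{(R,1)}\bigl(2\widehat S_1-C_1R\bigr),\ \max_{(R,L)}2^{-3pL}\bigl(\widehat S_2-C_1R\bigr)\Bigr\}\Bigr\rceil,\tag{6}$$
where the inner maxima run over admissible pairs. We set $\widehat N=0$ if $\max\{M_0,M_1\}>n$, or if $n$ is below a constant $n_0(\alpha)$.

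## 4 Conclusion

For continuous distributions on the line, we have found the minimax rate for testing the hypothesis under which the OVL-$q$ statistic estimates the overlap coefficient. One distribution-free confidence bound attains this rate for all $q,k\ge1$.

The result is theoretical. The constants, especially those in Lemma 3.6, are too large for applications, and we report no numerical experiments. We have not determined the sharp constants or the best dependence on $\alpha$. The optimality is in the worst case, and particular pairs may be easier.

## 5 Proof for Theorem 2.5

Fix an admissible pair $(R,L)$. Within a leaf, define the *error path* as the sum of the letters seen so far minus the increment of $F$ so far. Its *alarms* are the successive times at which its oscillation, since the previous alarm or the start of the leaf, first exceeds $\eta$.

Let $\mathcal E\in\mathcal G$ be the event that all cells of level $j_0$ have length at most $2b2^{-j_0}$ and, in Case A, that there are at most $R$ alarms in total.

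**Lemma 5.1.** $P(\mathcal E^c)\le Ce^{-c\sqrt T}$.

*Proof.* Poisson tail bounds show that the condition on lengths fails with probability at most $CR2^{j_0}\exp(-cb2^{-j_0})$. This is small enough, because $b2^{-j_0}\ge T^{5/2}/2$ and $R2^{j_0}\le R^2$.

In Case A, the leaves then have length at most $2\eta^2/\sqrt T$. The error path is a martingale with independent increments and bounded jumps. By Bernstein's maximal inequality, the probability of a further alarm in a leaf is at most $2e^{-c\sqrt T}$, from any starting time. By the strong Markov property, each leaf has at most $Ce^{-c\sqrt T}$ alarms in expectation. There are $R2^J\le CRT^{15/2}$ leaves, so Markov's inequality gives the claim. ∎

In the next four lemmas we work on $\mathcal E$. Call a cell *regular* if all bisections above it achieved their length bounds. A regular cell of level $j$ has length at most $4b2^{-j}$. In Case A all cells are regular. In the other cases, a cell with a given index, or the leaf containing a given point, is irregular with $P^*$-probability at most $\delta$.

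**Lemma 5.2.** There are variables $B_I\ge0$, indexed by the cells of level $j_*$, such that $E^*\sum_IB_I\le CR$ and
$$u_{35\eta}(\pm F|_I)-B_I\le V(\pm w_I)\le u_\eta(\pm F|_I)+B_I.\tag{7}$$
In Case C, the left inequality is asserted only for regular $I$.

*Proof.* In Case C the words are empty, and regular leaves have length at most $\eta/2$. We may take $B_I=0$.

In Cases A and B, traverse $I$ from left to right. Give each correction its own instant just after the end of its cell, with $F$ held constant. Call an inner node *active* from its correction until its parent's correction. Call a leaf active from its start until its parent's correction. The cell $I$ itself, once active, remains so.

At any time, at most two cells of each level are active. The path of $w_I$ minus that of $F$ is the sum of the errors of the active cells. Here the error of an inner node $I'$ is $x_{I'}-\Delta(I')$, and that of a leaf is its error path.

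Flag the following times:

- every alarm;
- the end of activity of each leaf that has an alarm;
- the beginning and end of activity of each inner node of level $j$ whose error exceeds $\eta/j^2$ in absolute value.

On a closed time interval without flags, the increments of the two paths differ by at most $4\eta(1+\sum_{j\ge1}j^{-2})<11\eta$.

Each flag lies in at most two legs of an alternation. Deleting a leg together with a neighbor preserves alternation and loses at most one rising leg. Since $\beta=12\eta$, Lemma 3.5(a) now gives (7), with $B_I$ equal to twice the number of flags.

It remains to count the flags. In Case A, there are at most $R$ alarms, and the expected number of inaccurate inner nodes is at most $\sum_jR2^j4^{-j}$.

In Case B, irregular cells add at most $\delta R2^{J}$ to the latter expectation. Alarms occur only in irregular leaves, and a leaf $I'$ has at most $|I'|/\eta$ of them. Their expected number is at most $\delta n/\eta\le\delta R2^J$. Since $\delta2^J\le1$, the lemma follows. ∎

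**Lemma 5.3.** Let $L=1$. Then $2E^*S_1\le N+CR$. If $F$ has an alternation of size $35\eta$ with $K+1$ legs, then $2E^*S_1\ge K-CR$.

*Proof.* Case C does not occur, and level $j_*=1$ has $2R$ cells. Fix $N$ points dividing $F$ into monotone pieces. Each cell $I$ contains at least $2u_\eta(F|_I)-2$ of them in its interior. With (7), this gives the upper bound.

All but at most $2R$ of the legs lie within the closure of a cell. A cell containing $l$ legs has $u_{35\eta}(F|_I)\ge(l-1)/2$. With (7), this gives the lower bound. ∎

**Lemma 5.4.** $E^*S_2\le2^{3pL}N+CR$.

*Proof.* The weights $8^{-h(W)}$ sum to at most $1$ in each cell of level $0$. By (1) and convexity,
$$0\le g(x)\le1+e^{3aL}x_+\qquad(-1\le x\le1).$$
We bound $V$ by (7). The variables $B_I$ and the constant term in the last display together contribute at most $CR$.

There are at most $N$ blocks on which $F$ is not monotone. In each of them, the remaining window terms sum to at most $2^{pL}e^{3aL}$. The terms $u_\eta$ sum to at most $2^{(p+1)L}$ plus the number of dividing points in the block. These bloc contribute at most $2^{3pL}N$ in total.

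Now let $F$ be monotone on a block $A$, and put $D_A=(-s_A\Delta(A))_+$. We have $\eta_i\ge2^{-L/2}\sqrt b/T$ and $\eta\ge\sqrt b/(TL)$. Also $u_\eta(-s_AF|_I)\le(-s_A\Delta(I))_+/\eta$ for $I\subset A$. By Lemma 3.2(b), the remaining contribution of $A$ is at most
$$C\bigl(e^{3aL}2^{L/2}+L\bigr)\frac T{\sqrt b}\,D_A\le C2^{pL/2}\frac T{\sqrt b}\,D_A.$$

Since $D_A\le|\Xi-\Delta(A)|$, Lemma 3.2(a) bounds the expectation of $D_A$, given the cells, by $C\sqrt{b2^{pL}+|A|}/T$. There are $R2^{-pL}$ blocks, of total length $Rb$. The Cauchy–Schwarz inequality gives
$$E^*\sum_AD_A\le CR\,2^{-pL/2}\sqrt b/T.$$
The monotone blocks therefore contribute at most $CR$. ∎

**Lemma 5.5.** There is an absolute constant $C_2\ge35$ with the following property. If $F$ has an alternation of size $C_2\eta$ with $K+1$ legs inside $(0,n)$, then $E^*S_2\ge K/4-CR$.

*Proof.* Group consecutive legs into at least $K/2$ disjoint pairs. Call a pair *good* if it lies in one cell of level $0$ and its four endpoints lie in regular leaves. Since $\delta\le1/10$ whenever it is defined, the expected number of good pairs is at least $K/4-R$.

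In each good pair, select the leg along which $-sF$ rises, where $s$ is the sign of its block. Successively for $i=1,2,\dots$, take the cells of level $h_i$ lying strictly between those that contain the two endpoints of this leg. This decomposes the leg into at most two windows of each class and at most two end pieces.

Each window of class $i$ lies in a cell of level $h_{i-1}$ that contains an endpoint, and that cell is regular. Likewise each end piece lies in a regular cell of level $j_*$. By (5),
$$\sum_i\frac{h_i^2\eta_i}{L^2}\le\sum_ih_i^2\Bigl(\frac{2^{1-h_{i-1}/2}z}{LT^2}+\frac1{T^2}\Bigr)\le C\,\frac{z/L+J^2}{T^2}\le C\eta.$$
Hence, for large $C_2$, at least one of the following holds.

1. Some window $W$ in the leg, of class $i$, satisfies $-s\Delta(W)\ge h_i^2\eta_i/L^2$.
2. The function $-sF$ rises by at least $35\eta$ over an end piece.

In the first situation, Lemma 3.2(c) gives $-s\theta_W\ge ch_i^2/L^2$. By (1),
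$$g(-s\theta_W)\ge\tfrac14e^{2a\sqrt c\,h_i}\ge8^{h_i},$$
provided that $a$ was chosen large enough. This window contributes at least $1$ to $S_2$, and different legs give different windows.

For the remaining good pairs, choose one end piece each. Suppose that a cell $I$ contains $l$ of these pieces. Between any two of them lies a whole leg of the opposite sign, so $u_{35\eta}(-sF|_I)\ge l$.

All terms of $S_2$ are nonnegative. By (7), $S_2$ is therefore at least the number of good pairs minus $\sum_IB_I$. ∎

*Proof of Theorem 2.5.* The Dvoretzky–Kiefer–Wolfowitz inequality [14] bounds by $2e^{-2l\tau^2}$ the probability that an empirical distribution function based on $l$ observations has uniform error greater than $\tau$. Thus, outside an event of probability $\alpha/4$, we have $\widehat N_0\le N$, and $\widehat N_0\ge K$ whenever $\ell_K>8\tau$.

The exceptional probabilities in Proposition 3.7 and Lemma 5.1 sum, over all admissible pairs, to at most
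$$C\sum_{R=2^i\ge R_0}(\log R)\bigl(e^{-c(\log R)^{1/4}}+R^{-1/2}\bigr).$$
Choose $R_0$ to make this at most $\alpha/4$, and choose $n_0$ so that $2e^{-cn_0}\le\alpha/4$. For $n\ge n_0$, we work outside all these exceptional events. Lemmas 5.3 and 5.4 show that every term in (6) is at most $N$ if $C_1$ is large. This proves (a), which is trivial for $n<n_0$.

For (b), put $K=q+k$. If $n<n_0$, the hypothesis contradicts $\ell_K\le2/k$ for large $C_\alpha$. If $k$ is below a constant $k_0(\alpha)$, the hypothesis implies $\ell_K>8\tau$, so $\widehat N\ge K$.

Otherwise choose a power of two $R$ with $k/(32C_1)<R\le k/(16C_1)$. If $z<1$, then $\epsilon_n(q,k)\ge c/k$, and the hypothesis is again impossible. So assume $z\ge1$.

Let $c_3$ be a small absolute constant, and then let $C_3>64$ be a large one. Take $L=1$ if $k/q\le C_3$, and $L=\lfloor c_3\log(k/q)\rfloor$ otherwise. Then $(R,L)$ is admissible and $\eta\le Cn\,\epsilon_n(q,k)$. For large $C_\alpha$, the function $F$ has an alternation of size $C_2\eta$ with $K+1$ legs inside $(0,n)$.

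If $k/q\le C_3$, Lemma 5.3 gives $\widehat N\ge K-2C_1R>q$. Otherwise $2^{3pL}\le\sqrt{k/q}$, and Lemma 5.5 gives
$$\widehat N\ge2^{-3pL}(K/4-2C_1R)\ge\sqrt{kq}/8>q.\qquad∎$$

## 6 Proof for Theorem 2.6

The auxiliary symbols of this section are independent of those in Section 3. We first construct two nearly indistinguishable priors for a perturbation $x$ of a Poisson mean. Only one of them gives appreciable mass to $x<0$.

**Lemma 6.1.** Let $\lambda>0$, $1\le L\le T^2$, $a=L/T$, $A=a(a+\sqrt\lambda)$ and $0<d\le\min\{\lambda,A/8\}$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[-\lambda,\infty)$ such that:

(a) $\nu_0([-\lambda,0))\le e^{-L}$ and $\nu_1(\{-d\})\ge c\exp(-CL\sqrt{d/A})$;

(b) $\int x^2\,d\nu_i\le d^2$ for $i=0,1$;

(c) the two mixtures $\int\operatorname{Poi}(\lambda+x)\,d\nu_i(x)$ are within $e^{-T^2}$ in $\ell^1$.

*Proof.* Put $\omega(x)=(1+|x|/d)^2$. For a bounded sequence $h$, define the entire function
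$$G(x)=e^{-\lambda-x}\sum_{i\ge0}h_i\frac{(\lambda+x)^i}{i!}.$$
It satisfies $|G(u^2-\lambda)|\le\|h\|_\infty e^{2(\operatorname{Im}u)^2}$. We claim that, with $\Gamma=C\exp(CL\sqrt{d/A})$,
$$|G(-d)|\le\frac\Gamma2\max\Bigl\{\sup_{x\ge0}\frac{|G|}\omega,\ \ e^{-L}\sup_{x\ge-\lambda}\frac{|G|}\omega,\ \ e^{-T^2}\|h\|_\infty\Bigr\}.\tag{8}$$
Normalize the maximum to be $1$.

On the strip $0\le\operatorname{Im}u\le4T$, put
$$w(u)=d^{-2}(u-\sqrt\lambda+ia)^2(u+\sqrt\lambda+ia)^2.$$
The product of the two distinct linear factors has modulus at least $\max\{|u^2-\lambda|,A/2\}$. Hence $G(u^2-\lambda)/w(u)$ is bounded and analytic in the strip. Its modulus is at most $2e^L$ on the real line and at most $e^{33T^2}$ on the upper boundary.

Let $x$ be complex with $|x|\le2A$, and write $x=u^2-\lambda$ with $\operatorname{Im}u\ge0$. The smaller of $|u\pm\sqrt\lambda|$ is at most $\min\{2A/\sqrt\lambda,\sqrt{2A}\}\le4a$. Thus $\operatorname{Im}u\le4a\le4T$ and $|w(u)|\le C(A/d)^2$. The three-lines theorem gives
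$$|G(x)|\le C(A/d)^2e^{34L}\qquad(|x|\le2A).\tag{9}$$

On the annulus $1/2\le|z|\le1$, put
$$x(z)=-\frac{A(1-z)^2}{4z},\qquad v(z)=\bigl(1+\sqrt{A/d}\,(1-z)\bigr)^4.$$
On $|z|=1$, we have $x(z)=A|1-z|^2/4\ge0$ and $|v(z)|\ge\omega(x(z))$. Thus $|G(x(z))/v(z)|\le1$ there. On $|z|=1/2$, this ratio is at most $Ce^{34L}$ by (9).

There is a point $z\in[1/2,1)$ with $x(z)=-d$. It satisfies $1-z\le2\sqrt{d/A}$, and so $v(z)\le81$. The three-circles theorem now proves (8).

Consider the set of elements of $\ell^1$ of the form
$$\int\operatorname{Poi}(\lambda+x)\,d(\mu_1+\mu_2)(x)+r.$$
Here $\mu_1$ and $\mu_2$ are finitely supported signed measures on $[0,\infty)$ and $[-\lambda,\infty)$, respectively, and
$$\int\omega\,d|\mu_1|\le\Gamma,\qquad\int\omega\,d|\mu_2|\le\Gamma e^{-L},\qquad\|r\|_1\le\Gamma e^{-T^2}.$$
This set is convex and has nonempty interior. Its support function at $h$ is $\Gamma$ times the sum of the three quantities in (8). By the Hahn–Banach theorem and (8), it contains $\operatorname{Poi}(\lambda-d)$.

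Take such a representation, and let $\mu_i^\pm$ be the Jordan parts. Form the measures
$$\frac{\mu_1^++\mu_2^+}{4\Gamma}\qquad\text{and}\qquad\frac{\delta_{-d}+\mu_1^-+\mu_2^-}{4\Gamma}.$$
Complete them to probability measures $\nu_0$ and $\nu_1$ by adding mass at $0$. Properties (a) and (b) follow at once. The two added masses differ by at most $e^{-T^2}/4$, which gives (c). ∎

*Proof of Theorem 2.6.* Put $D=\max\{1,\lfloor(q-k)/2\rfloor\}$. For an integer $B$ chosen below, divide $\mathbb R$ into $2(B+D)$ intervals. From left to right, these form $B$ pairs (separator, trial), followed by $D$ pairs (separator, anchor). On each interval fix a continuous probability density vanishing at its endpoints. Both laws will be mixtures of these densities.

For $x_1,\dots,x_B\ge-\lambda$, let $P_1$ have the following weights, divided by their sum $W=3B\lambda+\sum_ix_i$:

- $\lambda$ on each of the first $B$ separators;
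- $\lambda+x_i$ on the $i$th trial;
- $B\lambda/D$ on each of the last $D$ separators;
- $0$ on the anchors.

For fixed numbers $d\le\lambda$ and $W_0\ge2B\lambda$, let $P_0$ give mass $(\lambda-d/2)/W_0$ to each trial and divide its remaining mass equally among the anchors. Each anchor receives at least $1/(2D)$. The law $P_0$ does not depend on the $x_i$, so the first sample carries no information.

Call a trial *negative* if its $P_1$-mass is less than its $P_0$-mass. If $Z$ trials are negative, then $N=2(D+Z)-1$. In particular,
$$Z<\tfrac14\min\{q,k\}\ \Longrightarrow\ N\le q.\tag{10}$$
On the other hand, any $k+1$ negative trials and the $D$ anchors, together with their separators, form an alternation with at least $q+k+1$ legs.

*Bounded $k$.* Take $B=k+1$, $\lambda=1$, $W_0=3B$ and $d=c/\sqrt n$. Compare $x_i\equiv0$ with $x_i\equiv-d$. In the first case $Z=0$. In the second, every trial is negative by at least $d/(18B)$.

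The likelihood ratio between the two versions of $P_1$ is $1+O(d)$. Their $n$-fold products are therefore within $1/6$ in total variation if $c$ is small. Since $\epsilon_n(q,k)\le C/\sqrt n$, the theorem follows for $k$ below any fixed absolute constant.

*Large $k$.* We may assume $y\ge1$. Indeed, otherwise we can increase $n$ to $\lceil k/\log(2k)\rceil$. This only helps the test, and the resulting bound is already $c/(q+k)$.

Let $\zeta=1$, or let $\zeta=y$ if $y\le\log^2k$. Put
$$B=\lceil C_4k\zeta\rceil,\quad\lambda=\frac{10n}B,\quad L=C_5\log\bigl((2+k/q)\zeta\bigr),\quad T^2=2C_5\log k,$$
$$d=c_6\log^2(2\zeta)\frac A{L^2}=c_6\log^2(2\zeta)\Bigl(\frac1{T^2}+\frac{\sqrt\lambda}{TL}\Bigr).$$
We choose $C_4$ large, then $C_5$ large, and then $c_6$ small. For large $k$ we have $L\le T^2$. Also $d\le A/8$, and
$$d/\lambda\le Cc_6\log^2(2\zeta)\sqrt\zeta/y\le1.$$
Thus Lemma 6.1 applies. It gives $\nu_1(\{-d\})\ge c/\zeta$, where $c$ does not depend on $C_4$ or $C_5$. Our choices therefore ensure
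$$B\,\nu_1(\{-d\})\ge4k,\qquad Be^{-L}\le\frac{\min\{q,k\}}{100},\qquad Be^{-T^2}\le0.01.\tag{11}$$

Under prior $j\in\{0,1\}$, draw the $x_i$ independently from $\nu_j$, whose mean we denote by $m_j$. By (b), $|m_j|\le d$. By (b), (c) and the Cauchy–Schwarz inequality applied to the two Poisson mixtures,
$$|m_0-m_1|\le Ce^{-T^2/2}(\sqrt\lambda+d)\le d/20$$
for large $k$, since $d\ge c\sqrt\lambda/T^3$.

Take $W_0=B(3\lambda+m_0)$. Under either prior, Chebyshev's inequality gives $|W-W_0|\le Bd/10$ with probability at least $0.99$. On this event $|W/W_0-1|\le d/(20\lambda)$. Consequently, no trial with $x_i\ge0$ is negative, and every trial with $x_i=-d$ is negative by at least $0.4d/W_0\ge d/(100n)$.

By (10), (11) and Markov's inequality, prior $0$ gives probability at least $0.95$ to $N\le q$. By (11) and Chebyshev's inequality, prior $1$ gives probability at least $0.98$ to
$$\ell_{q+k}\ge c\min\{d/n,\ 1/(q+k)\}.\tag{12}$$

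Now observe independent Poisson counts whose means are the unnormalized weights of $P_1$. By (c) and (11), the laws of these counts under the two priors are within $0.01$ in total variation. Their total has mean $W\ge20n$, so it is at least $n$ with probability at least $0.99$. In that case the counts can be used to generate $n$ independent observations from $P_1$.

A test of level $1/3$ thus rejects with probability at most $1/3+0.07$ under prior $1$. Hence its power is at most $1/2$ at some pair satisfying (12).

It remains to compare $d/n$ with $\epsilon_n(q,k)$. With $\zeta=1$, it is at least a constant times the second term of $\epsilon_n(q,k)$. With $\zeta=y\le\log^2k$, it is at least a constant times the first term. If $y>\log^2k$, the first term is at most a constant times the second. This completes the proof. ∎
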